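# A Sharp Lower Bound for Randomized Homogeneous Spans of Intersection-Closed Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** Auer and Ortner [2] proved an optimal PAC bound for intersection-closed classes of VC-dimension $d$ that have *homogeneous spans* of size $d$. We determine how large homogeneous spans must be in general when they may be chosen at random. For any finite intersection-closed class, a random order of the domain gives each set of $m$ positive examples a span of expected size at most $\varphi(d,m)=\sum_{j=1}^m\min\{1,d/j\}$. We show that this is optimal to within less than one example. For all $d\ge3$ and all $m$ there is a finite intersection-closed class of VC-dimension at most $d$ for which every random choice of homogeneous spans has expected size greater than $\varphi(d,m)-1$ on some fixed set of $m$ positive examples. For $d\geq 3$ we also determine the cost of running the closure algorithm on a possibly random superclass with unique minimal spans, chosen without knowledge of the target and the distribution. In the worst case, the best achievable expected error lies between $\frac{\varphi(d,m+1)-1}{m+1}$ and $\frac{\varphi(d,m+1)}{m+1}$. Thus making spans unique brings back the logarithmic factor that the closure algorithm avoids.

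## 1 Introduction

The closure algorithm learns an intersection-closed class by returning the smallest concept that contains the positive examples. If the VC-dimension is $d$, at most $d$ of these examples suffice to span the hypothesis [12]. Auer and Ortner [2] call a choice of spanning sets *homogeneous* if, whenever a spanning example is deleted, the other spanning examples stay in the span. They showed that homogeneous spans of size $d$ give the optimal PAC bound $O(\frac1\varepsilon(d+\log\frac1\delta))$, without the factor $\log\frac1\varepsilon$ of Blumer et al. [5]. They found such spans for many classes, including all classes with unique minimal spans, and gave a class on four points that has none. The optimal bound was later proved for general intersection-closed classes by other methods [7, 11], and homogeneity was carried over to compression schemes in [18].

In this paper we ask what homogeneity costs for a general class. We allow spans of any size, let them be random, and measure only their expected size on a fixed set of $m$ examples. There is then a simple construction: order the domain at random, and keep each example that is not in the closure of the earlier ones. The expected size is at most
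$$\varphi(d,m):=\sum_{j=1}^m\min\Big\{1,\frac dj\Big\},$$
which for $m\ge d$ is within $\frac12$ of $d+d\ln\frac md$.

Our main result is that for every $d\ge3$ there are classes on which no construction saves even one example over this bound (Section 3). This also determines, to within one example, the worst-case memory of an implementation of the closure algorithm whose stored examples do not depend on their order of arrival. In Section 4 we obtain equally close bounds on the expected error of the closure algorithm when the class is enlarged to one with unique minimal spans. Our lower bounds concern spans and superclasses chosen without knowing the target and the distribution. We show that the bound on the error fails without this restriction.

The closest earlier lower bounds we know are deterministic. Kuhlmann [13] constructed intersection-closed classes of bounded VC-dimension with unbounded self-directed learning complexity. After the whole domain is added as a concept, these classes need homogeneous spans of unbounded size, because predicting "negative" on span points gives a self-directed learner. Matoušek and Škovroň [14] showed that making bases unique in LP-type problems can increase the dimension by a constant factor. Neither result treats randomized spans. Harmonic sums also occur in sampling from sliding windows, both for random priorities [3] and in a lower bound [9]. There the sample is *required* to be uniform. Our main task is to build a class that forces uniformity on arbitrary homogeneous spans while keeping the VC-dimension at most $d$.

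## 2 Preliminaries

### 2.1 Spans and Convex Geometries

Throughout, $X$ is finite and $\mathcal C\subseteq2^X$ is intersection-closed. The *closure* $\operatorname{clos}_{\mathcal C}(Y)$ is the intersection of the concepts containing $Y$, or $X$ if there are none. We drop the index when the class is $\mathcal C$, and write $Y\setminus x$ for $Y\setminus\{x\}$ and $[n]$ for $\{1,\dots,n\}$.

A *spanning set* of $Y$ is a subset of $Y$ with the same closure. A class has *unique minimal spans* if every $Y\subseteq X$ has exactly one inclusion-minimal spanning set.

We call $y\in Y$ *essential* in $Y$ if $y\notin\operatorname{clos}(Y\setminus y)$. Essential points belong to every spanning set. If $Y$ is contained in a concept, its essential points are shattered, as one sees by intersecting the concepts $\operatorname{clos}(Y)$ and $\operatorname{clos}(Y\setminus y)$. Their number is then at most the VC-dimension (cf. [12]).

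**Definition 1** *Homogeneous spans* for $\mathcal C$ assign a spanning set $S(Y)$ to each $Y$ contained in a concept, such that
$$S(Y)\setminus x\subseteq S(Y\setminus x)\qquad\text{for all }x\in S(Y).$$
*Randomized homogeneous spans* are a probability distribution on such assignments.

This is Definition 3 of [2] without its restriction on the size of $S(Y)$. The next notion is that of [8], except that we do not require the empty set to be a member.

**Definition 2** An intersection-closed class $\mathcal E\subseteq 2^X$ with $X\in\mathcal E$ is a *convex geometry* if every member can be obtained from $X$ by deleting one point at a time without leaving $\mathcal E$.

The following proposition uses standard arguments (cf. [4, 8]).

**Proposition 1** *Let $X\in\mathcal C$.*

*(a) For any homogeneous spans $S$ there is a convex geometry $\mathcal E\supseteq\mathcal C$ such that, for every $Y\in\mathcal C$, all $\mathcal E$-essential points of $Y$ lie in $S(Y)$.*

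*(b) Every intersection-closed class $\mathcal E\supseteq\mathcal C$ over $X$ with unique minimal spans is a convex geometry.*

*Proof* (a) Write $A\Rightarrow B$ if $B$ arises from $A$ by zero or more steps, each deleting a point from the span of the current set. We first claim:
$$\text{if }x\in S(A)\text{ and }A\Rightarrow B,\text{ then }A\setminus x\Rightarrow B\setminus x\text{ and }B\Rightarrow B\setminus x.\tag{1}$$
This is clear if $B=A$ or if the first step deletes $x$. If the first step deletes $y\ne x$, homogeneity gives $x\in S(A\setminus y)$ and $y\in S(A\setminus x)$. The claim then follows by induction, applied to $A\setminus y\Rightarrow B$. Next,
$$\text{if }A\Rightarrow B\text{ and }A\Rightarrow B',\text{ then }B\Rightarrow B\cap B'.\tag{2}$$
This is clear if $B'=A$. Otherwise let $x$ be the first point deleted on the way to $B'$. By (1) and induction, $B\Rightarrow B\setminus x\Rightarrow(B\setminus x)\cap B'=B\cap B'$.

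By (2), $\mathcal E:=\{B: X\Rightarrow B\}$ is a convex geometry. If $C\in\mathcal C$ and $C\subsetneq B$, then $S(B)\not\subseteq C$, so some point outside $C$ can be deleted from $B$. Hence $\mathcal C\subseteq\mathcal E$. Finally, if $y$ is $\mathcal E$-essential in $Y\in\mathcal C$, then $Y\setminus y\in\mathcal E$. Now (2) gives $Y\Rightarrow Y\setminus y$, that is, $y\in S(Y)$.

(b) Let $D\subsetneq B$ be members of $\mathcal E$. The minimal span of $B$ contains some $x\notin D$. By uniqueness, $B\setminus x$ does not span $B$, so $B\setminus x\in\mathcal E$. Starting from $B=X$ and repeating this step, we reach $D$. $\square$

### 2.2 Spans from a Random Order

For a linear order $<$ on $X$, let $Y_{<x}:=\{y\in Y:y<x\}$ and define $Y_{\le x}$ likewise. Put
$$S_<(Y):=\{y\in Y:y\notin\operatorname{clos}(Y_{<y})\},\qquad \operatorname{clos}_<(Y):=\{x:x\in\operatorname{clos}(Y_{\le x})\}.$$
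The map $\operatorname{clos}_<$ is monotone, and $Y\subseteq\operatorname{clos}_<(Y)\subseteq\operatorname{clos}(Y)$. It is idempotent, since every $z\le x$ in $\operatorname{clos}_<(Y)$ lies in $\operatorname{clos}(Y_{\le x})$. Its fixed points therefore form an intersection-closed class $\mathcal C_<\supseteq\mathcal C$.

**Proposition 2** *The sets $S_<(Y)$ are homogeneous spans for $\mathcal C$, and they are the unique minimal spans of $\mathcal C_<$. If $\mathcal C$ has VC-dimension at most $d$ and $<$ is uniformly random, then $E|S_<(Y)|\le\varphi(d,|Y|)$ for every $Y$ contained in a concept of $\mathcal C$.*

*Proof* Induction along the order gives $\operatorname{clos}(S_<(Y)_{\le x})=\operatorname{clos}(Y_{\le x})$ for all $x$. So $S_<(Y)$ spans $Y$ in both classes. It consists exactly of the $\mathcal C_<$-essential points of $Y$, which gives uniqueness. Essential points stay essential when other points are deleted, which gives homogeneity.

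The size bound is backwards analysis [17]. Given the set of the first $j$ points of $Y$, the last of them is uniformly distributed in this set. It belongs to $S_<(Y)$ only if it is $\mathcal C$-essential in this set, which has probability at most $\min\{1,d/j\}$. $\square$

## 3 A Lower Bound for Homogeneous Spans

**Theorem 1** *For all $d\ge3$ and $m\ge1$ there is a finite intersection-closed class $\mathcal C$ of VC-dimension at most $d$ with the following property. For any randomized homogeneous spans $S$ there is a fixed concept $Y$ with $|Y|=m$ such that*
$$E|S(Y)|>\varphi(d,m)-1.$$

The set $Y$ will consist of three sequences of points, with quotas $q_1+q_2+q_3=d$. For each $t$, the concepts force the span to contain $\min\{q_i,t\}$ of the first $t$ points of sequence $i$. Many sequences overlap, and homogeneity forces these points to be chosen by a rule common to all of them. No such rule can tell which point is the $t$-th, so this point is chosen with probability nearly $\min\{1,q_i/t\}$.

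### 3.1 Selection Rules and Towers

A *$q$-rule* on a set $K$ is a family of linear orders $<_A$ on $K$, one for each $A\subseteq K$ with $|A|<q$. It *selects* $\min\{q,|R|\}$ points from any $R\subseteq K$: starting with $A=\emptyset$, it repeatedly adds to $A$ the $<_A$-first point of $R\setminus A$. On $N$ points there are at most
$$(N!)^{qN^{q-1}}\le\exp(qN^q\ln N)\tag{3}$$
such rules.

**Lemma 1** *Let $\mathcal E$ be a convex geometry over $X$, and let $C,K\subseteq X$ be disjoint. Suppose that $C\cup A\in\mathcal E$ for all $A\subseteq K$ with $|A|<q$. Then there is a $q$-rule on $K$ such that, for every $Z\subseteq C\cup K$, the points selected from $Z\cap K$ are $\mathcal E$-essential in $Z$.*

*Proof* For each $A$ fix a sequence of deletions leading from $X$ to $C\cup A$ within $\mathcal E$. Let $<_A$ list $K\setminus A$ in order of deletion, followed by $A$. If $x$ is the $<_A$-first point of $(Z\cap K)\setminus A$, then $x$ is the first point of $Z$ to be deleted. The member of $\mathcal E$ obtained at this step contains $Z\setminus x$ but not $x$. $\square$

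A *tower of height $n$* is a finite nonempty indexed family of *lines*, each a sequence $(x_1,\dots,x_n)$ of distinct points. For each level $t=0,\dots,n$, it comes with a partition of the lines into *$t$-blocks*. The $0$-blocks are the single lines, and for $t\geq1$ each $t$-block is a union of $(t-1)$-blocks.

For a $t$-block $\beta$, let $V(\beta)$ be the set of all points on its lines. Its *core* $K(\beta)$ is the set of points in positions $1,\dots,t$ on its lines. Blocks that pairwise share a line form an increasing chain when sorted by level, and so do their cores.

**Lemma 2** *For all $q\ge1$, $n\ge0$ and $\theta\in(0,1)$ there is a tower of height $n$ with the following properties.*

*(T1) If $(x_1,\dots,x_n)$ is a line of a $t$-block $\beta$, then $x_j\notin K(\beta)$ for all $j>t$.*

*(T2) If blocks $\beta,\beta'$ have no line in common, then $|V(\beta)\cap V(\beta')|\le q$.*

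*(T3) Let $\beta$ be a $t$-block and $t\in T\subseteq[t]$. Every $q$-rule on $K(\beta)$ selects $x_t$ from $\{x_j:j\in T\}$ for at least a fraction $\min\{1,q/|T|\}-\theta$ of the lines $(x_1,\dots,x_n)$ of $\beta$.*

The induction step adapts the random placement argument for linear orders of Nešetřil and Rödl [15] and of Angel, Kechris and Lyons [1].

*Proof* For $n=0$ take one empty line. Given a tower of height $n-1$, append to each line a new point $x_n$ that lies on no other line. This preserves (T1)–(T3) for the existing blocks. Let $W$ be the resulting set of points.

Choose $L=\lceil N^{q+1/2}\rceil$ independent, uniformly random injections $f_1,\dots,f_L:W\to[N]$. We let $N\to\infty$ with everything else fixed.

Fix a $q$-rule on $[N]$ and a set $T$ with $n\in T\subseteq[n]$. Let $\xi_l$ be the fraction of lines for which the rule selects $f_l(x_n)$ from $\{f_l(x_j):j\in T\}$. Given this image set, $f_l(x_n)$ is uniformly distributed in it. Hence $E\xi_l=\mu:=\min\{1,q/|T|\}$, and Hoeffding's inequality gives
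$$P\Big(\sum_l\xi_l<(\mu-\theta/2)L\Big)\le\exp(-\theta^2L/2).$$
By (3), the probability that this happens for some rule and some $T$ tends to $0$.

Two given images $f_l(W)$ and $f_{l'}(W)$ share more than $q$ points with probability $O(N^{-q-1})$. The expected number of such pairs is therefore $O(N^q)=o(L)$. By Markov's inequality, there are fewer than $\theta L/2$ of them with probability tending to $1$.

Fix an outcome with both properties, and discard one injection from each such pair. For every rule and every $T$, the remaining $\xi_l$ have sum at least $(\mu-\theta)L$, so their average is at least $\mu-\theta$.

The new tower consists of the images of all lines and blocks under the remaining injections, together with one $n$-block $\beta$ containing all lines. Within each image, (T1)–(T3) are inherited. For blocks from different images, (T2) holds because these images share at most $q$ points. For $\beta$, (T1) and (T2) are vacuous. Finally, (T3) for $\beta$ is the bound just proved, since every rule on $K(\beta)$ extends to $[N]$. $\square$

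### 3.2 The Concept Class

Let $q_1=d-2$ and $q_2=q_3=1$. Given heights $n_1,n_2,n_3$ and $\theta\in(0,1)$, take for each $i$ a tower from Lemma 2 with parameters $q_i,n_i,\theta$. Let $G_i$ be a cyclic group whose order is the number of lines of this tower.

A free product of finite groups is residually finite [10]. That is, any finite set of nonidentity elements remains different from the identity in some finite quotient. Apply this to the nonempty reduced words of length at most four in $G_1*G_2*G_3$. We obtain a finite group $G$ with subgroups $G_1,G_2,G_3$ in which none of these words is the identity. We call $gG_i$ a *coset of type $i$*, and regard cosets of different types as distinct. Then:

(∗) For $r\in\{2,3,4\}$, there are no distinct cosets $v_1,\dots,v_r$ and distinct elements $g_1,\dots,g_r$ with $g_j\in v_j\cap v_{j+1}$ for all $j$, where indices are taken modulo $r$.

Indeed, consecutive cosets would have different types, so the elements $g_{j-1}^{-1}g_j$ would form a reduced word equal to the identity. In particular, two distinct cosets share at most one element, and three pairwise intersecting cosets have a common element.

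For each coset $v$ of type $i$, take a copy of the $i$-th tower and index its lines by the elements of $v$. These copies have disjoint point sets, whose union is our domain $X$. Every $g\in G$ now has three lines, one of each type. Let $Y_g$ be the set of their $n_1+n_2+n_3$ points.

We regard a block $\beta$ of the tower at $v$ as a subset of $v$, remembering its tower and its level. Put $U(\beta):=\bigcup_{g\in\beta}Y_g$. If $v$ has type $i$, the *generators* belonging to $\beta$ are the sets
$$\big(U(\beta)\setminus K(\beta)\big)\cup A\qquad\text{with }A\subseteq K(\beta),\ |A|<q_i.\tag{4}$$
Let $\mathcal C=\mathcal C(n_1,n_2,n_3,\theta)$ consist of $X$ and all intersections of generators. The $0$-blocks have empty cores, so every $Y_g$ is a concept.

**Lemma 3** *Let $\beta$ and $\beta'$ be blocks.*

*(a) If they are disjoint, then $|U(\beta)\cap U(\beta')|\le d-2$.*

*(b) If they lie in different towers and both contain $g_0$, then $U(\beta)\cap U(\beta')=Y_{g_0}$.*

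*Proof* Let $\beta$ and $\beta'$ lie in the towers at $v$ and $w$, respectively. A point $x\in U(\beta)\cap U(\beta')$ lies in the tower at some coset $u$. There it lies on the line of some $g\in\beta\cap u$ and on the line of some $h\in\beta'\cap u$. Recall that every $q_i$ is at most $d-2$.

First let $v=w$, with $\beta$ and $\beta'$ disjoint. The distinct elements $g,h$ lie in $u\cap v$, so $u=v$. Hence $x\in V(\beta)\cap V(\beta')$, and (T2) applies.

Next let $v\ne w$ and $v\cap w=\{g_0\}$. If $u=v$, then $h=g_0$. If $u=w$, then $g=g_0$. Otherwise (∗) gives $g=h=g_0$. In each case $x\in Y_{g_0}$, which proves (b). If the blocks are disjoint, we may assume $g_0\notin\beta'$. Then $h\ne g_0$, so $u=w$ and $g=g_0$. Now apply (T2) to the blocks $\{g_0\}$ and $\beta'$ of the tower at $w$.

Finally let $v\cap w=\emptyset$. By (∗), at most one coset meets both $v$ and $w$. Thus $u,g,h$ do not depend on $x$, and $g\ne h$. Apply (T2) to the blocks $\{g\}$ and $\{h\}$ of the tower at $u$. $\square$

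**Lemma 4** *The class $\mathcal C$ has VC-dimension at most $d$.*

*Proof* Suppose that $Z=\{z_1,\dots,z_{d+1}\}$ is shattered. For each $j$, some generator $D_j$ contains $Z\setminus z_j$ but not $z_j$. Let $\beta_j$ and $A_j$ be the block and the set that define $D_j$ in (4). We shall use the implication
$$z_j\in U(\beta_j)\ \Longrightarrow\ z_j\in K(\beta_j).\tag{5}$$
Any two of the $D_j$ share at least $d-1$ points. By Lemma 3(a), the blocks $\beta_j$ therefore intersect pairwise.

Suppose first that they all lie in one tower, of type $i$. Number them by level, so that $\beta_1\subseteq\dots\subseteq\beta_{d+1}$. For $2\le j\le d$ we have $z_j\in D_1\subseteq U(\beta_j)$, so (5) gives $z_j\in K(\beta_j)\subseteq K(\beta_{d+1})$. Since $z_j\in D_{d+1}$, it follows that $z_j\in A_{d+1}$. Thus $d-1\le|A_{d+1}|<q_i$, which is impossible.

So at least two towers occur. Their cosets intersect pairwise, and hence have different types and a common element $g$. Every $\beta_j$ meets a block from another of these towers, so every $\beta_j$ contains $g$.

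Consider one of the towers, of type $i$. Renumber so that its blocks are $\beta_1\subseteq\dots\subseteq\beta_r$, sorted by level. Then $\beta_{d+1}$ lies in another tower. For $j<r$, Lemma 3(b) gives
$$z_j\in U(\beta_r)\cap U(\beta_{d+1})=Y_g\subseteq U(\beta_j).$$
By (5), $z_j\in K(\beta_j)\subseteq K(\beta_r)$. Since $z_j\in D_r$, we get $z_j\in A_r$. Hence $r\le q_i$. Summing over the towers yields $d+1\le q_1+q_2+q_3=d$, a contradiction. $\square$

### 3.3 Proof of Theorem 1

For $T=(T_1,T_2,T_3)$ with $T_i\subseteq[n_i]$, let $Y_g[T]$ consist of the points in positions $T_i$ on the type-$i$ line of $g$, for $i=1,2,3$.

**Lemma 5** *Let $\mathcal E\supseteq\mathcal C$ be a convex geometry over $X$, and fix $T$. For uniformly random $g\in G$, the expected number of $\mathcal E$-essential points of $Y_g[T]$ is at least*
$$\sum_{i=1}^3\big(\varphi(q_i,|T_i|)-\theta|T_i|\big).$$

*Proof* Fix $i$, and let $t$ be the $r$-th smallest element of $T_i$. The $t$-blocks of the towers of type $i$ partition $G$. For each such block $\beta$, the generators (4) allow us to apply Lemma 1 with $K=K(\beta)$, $C=U(\beta)\setminus K(\beta)$ and $q=q_i$.

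For $g\in\beta$ we have $Y_g[T]\subseteq C\cup K$. By (T1), the set $Y_g[T]\cap K$ consists of the $r$ points in positions $T_i\cap[t]$ on the type-$i$ line of $g$. By (T3), the point in position $t$ is selected, and hence essential, for at least a fraction $\min\{1,q_i/r\}-\theta$ of the $g\in\beta$. The same bound therefore holds over all of $G$. Summing over $r$ and $i$ proves the lemma. $\square$

It remains to show that little is lost by splitting $d$ into three quotas.

**Lemma 6** *Let $(B_1,B_2,B_3)$ be multinomial with $m$ trials and probabilities $q_i/d$. Then*
$$E\sum_{i=1}^3\varphi(q_i,B_i)>\varphi(d,m)-0.9.$$

*Proof* Put $\Delta_m:=\varphi(d,m)-E\sum_i\varphi(q_i,B_i)$. Given the counts after $m$ trials, the last trial has type $i$ with probability $B_i/m$. In that case it has increased the sum by $\min\{1,q_i/B_i\}$. The expected increase is therefore
$$\frac1m\,E\sum_i\min\{B_i,q_i\}\le\min\Big\{1,\frac dm\Big\}.$$
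So $\Delta_m$ is nondecreasing, and it suffices to bound its limit.

Let $\gamma$ be Euler's constant and $\eta(q):=q\big(\sum_{j\le q}\frac1j-\ln q-\gamma\big)$. As $b\to\infty$,
$$\varphi(q,b)=q\ln(b/q)+q-\eta(q)+o(1).$$
Any fixed deviation of $B_i/m$ from $q_i/d$ has exponentially small probability, while $\varphi(q_i,B_i)=O(\ln m)$. Hence
$$E\varphi(q_i,B_i)=q_i\ln(m/d)+q_i-\eta(q_i)+o(1).$$
The usual estimate for harmonic numbers gives $\frac12-\frac1{12q}<\eta(q)<\frac12$. Since $d\geq 3$, we conclude that
$$\lim_{m\to\infty}\Delta_m=2\eta(1)+\eta(d-2)-\eta(d)<2(1-\gamma)+\tfrac1{36}<0.9.\qquad\square$$

*Proof of Theorem 1.* By Lemma 6 there are $n_1,n_2,n_3\geq0$ with sum $m$ such that $\sum_i\varphi(q_i,n_i)>\varphi(d,m)-0.9$. Take $\mathcal C=\mathcal C(n_1,n_2,n_3,\frac1{20m})$, which has VC-dimension at most $d$ by Lemma 4. For any homogeneous spans $S$, Proposition 1(a) and Lemma 5 with $T_i=[n_i]$ give
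$$\frac1{|G|}\sum_{g\in G}|S(Y_g)|>\varphi(d,m)-0.95.$$
If $S$ is random, take expectations and choose $g$ to maximize $E|S(Y_g)|$. $\square$

Consider now an incremental implementation of the closure algorithm. It stores a spanning set $M$ of the positive examples read so far. On reading a positive example $x$, it replaces $M$ by a subset of $M\cup\{x\}$. By keeping $M$ minimal, it never needs to retain more than $d$ examples [12]. We call an implementation *order-oblivious* if, for each value of its random seed, $M$ depends only on the set of positive examples read.

**Corollary 1** *Every finite intersection-closed class of VC-dimension at most $d$ has an order-oblivious implementation that stores at most $\varphi(d,m)$ examples in expectation after any fixed sequence of $m$ positive examples. For $d\ge3$ and the class of Theorem 1, every order-oblivious implementation stores more than $\varphi(d,m)-1$ examples in expectation after some such sequence.*

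*Proof* For the first claim, use a random order as the seed and note that $S_<(Y\cup\{x\})=S_<(S_<(Y)\cup\{x\})$. For the second, reading $x$ last shows that $M(Y)\subseteq M(Y\setminus x)\cup\{x\}$. So $M$ defines randomized homogeneous spans. $\square$

*Remark 1* Theorem 1 also has a consequence for independent examples. A sample of $m'=\lceil2m\ln m\rceil$ uniform draws from $Y$ contains all of $Y$ with probability at least $1-1/m$. For fixed $d\geq3$, its span therefore has expected size at least $(1-o(1))\,d\ln m'$.

*Remark 2* It is stated in [16, Section 4] that every intersection-closed class of VC-dimension $d$ embeds in an intersection-closed, shortest-path closed class of VC-dimension at most $11d$. For our classes such a superclass would be a convex geometry, so this is incompatible with Lemma 5. The construction in [16] adds, for concepts $A\subseteq B$, the sets obtained from $B$ by deleting the points of $B\setminus A$ in increasing order. The result need not be intersection-closed. From $\{\emptyset,\{1,2\},\{1,2,3,4\}\}$ it produces $\{2,3,4\}$ and $\{1,2,4\}$, but not $\{2,4\}$.

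## 4 A Sharp Error Bound for Superclasses with Unique Minimal Spans

Let $m$ examples be drawn independently from a distribution $\mathcal P$ and labelled by $C\in\mathcal C$. For an intersection-closed class $\mathcal E\supseteq\mathcal C$ over $X$, let $\operatorname{er}_m(\mathcal E;C,\mathcal P)$ be the expected error of the $\mathcal E$-closure of the positive examples. If $\mathcal E$ is random, it is drawn independently of the examples, and the expectation includes this draw.

The hypothesis is contained in $C$, so it errs only on positive examples. By symmetry,
$$\operatorname{er}_m(\mathcal E;C,\mathcal P)=\frac{E(Q)}{m+1},\tag{6}$$
where $Q$ counts those of $m+1$ independent examples that are positive and lie outside the $\mathcal E$-closure of the other positive ones. In particular, the error is at most $d/(m+1)$ for $\mathcal E=\mathcal C$. The following theorem gives the worst-case price of requiring $\mathcal E$ to have unique minimal spans.

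**Theorem 2** *(a) Every finite intersection-closed class $\mathcal C$ of VC-dimension at most $d$ has a random intersection-closed superclass $\mathcal E$ with unique minimal spans such that, for all $m$, $C\in\mathcal C$ and $\mathcal P$,*
$$\operatorname{er}_m(\mathcal E;C,\mathcal P)\le\frac{\varphi(d,m+1)}{m+1}.$$

*(b) For all $d\ge3$ and $m\ge1$ there is a finite intersection-closed class $\mathcal C$ of VC-dimension at most $d$ with the following property. For every random intersection-closed superclass $\mathcal E$ over the same domain with unique minimal spans, there are fixed $C\in\mathcal C$ and $\mathcal P$ such that*
$$\operatorname{er}_m(\mathcal E;C,\mathcal P)>\frac{\varphi(d,m+1)-1}{m+1}.$$

*Proof* (a) Take $\mathcal E=\mathcal C_<$ for a uniformly random order. If $Y$ is the set of positive examples among $m+1$ draws, then $Q\le|S_<(Y)|$. Now apply Proposition 2 and (6).

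(b) Put $k=m+1$, $\ell=10k^3$ and $\theta=\frac1{20k}$, and take $\mathcal C=\mathcal C(q_1\ell,q_2\ell,q_3\ell,\theta)$. Fix a value of $\mathcal E$, which is a convex geometry by Proposition 1(b). Choose $g\in G$ uniformly, let the target be $Y_g$, and let $\mathcal P$ be uniform on $Y_g$.

We generate $k$ examples by drawing their line types and positions independently of $g$. The numbers $B_i$ of examples of type $i$ are multinomial with probabilities $q_i/d$. If no example is repeated, the sample is a set $Y_g[T]$ with $|T_i|=B_i$, and $Q$ is the number of its $\mathcal E$-essential points. A repetition has probability at most $k^2/(2d\ell)$, and $\sum_i\varphi(q_i,B_i)\le k$ always holds. Lemmata 5 and 6 therefore give
$$E(Q)\ \ge\ E\sum_i\varphi(q_i,B_i)-\theta k-\frac{k^3}{2d\ell}\ >\ \varphi(d,k)-1.$$
Average over $\mathcal E$, choose $g$ to maximize the conditional expectation of $Q$, and apply (6). $\square$

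In part (b), the target and the distribution may depend on the law of $\mathcal E$, but not on its outcome. If instead $\mathcal E$ may depend on the target and the distribution, the logarithm disappears. We build an order from the back, as is done for matroids in [6].

**Proposition 3** *Let $\mathcal C$ be a finite intersection-closed class of VC-dimension at most $d$, where $d\ge1$. For every $C\in\mathcal C$ and $\mathcal P$ there is an order $<$ with $\operatorname{er}_m(\mathcal C_<;C,\mathcal P)\le2ed/m$ for all $m\geq 1$.*

*Proof* Let $Z_t$ denote the set of $t$ independent draws from $\mathcal P$. Start with $W=\{x\in C:\mathcal P(x)>0\}$, and place all other points after $W$.

While $W$ is nonempty, put $p=\mathcal P(W)$ and $t=\lfloor ed/p\rfloor$. The symmetry argument behind (6) gives
$$\sum_{x\in W}\mathcal P(x)\,P\big(x\notin\operatorname{clos}(Z_t\cap W)\big)\le\frac d{t+1}<\frac pe.$$
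So for some $x\in W$ the probability in this sum is at most $1/e$. Make $x$ the last point of $W$, and continue with $W\setminus x$.

A sample of size $m$ contains $\lfloor m/t\rfloor$ independent samples of size $t$. Hence the point $x$ chosen at this step is misclassified with probability at most
$$e^{-\lfloor m/t\rfloor}\le\psi(p):=\min\{1,e^{1-mp/(ed)}\}.$$
Each step reduces $p$ by $\mathcal P(x)$, and $\psi$ is nonincreasing. The expected error is therefore at most $\int_0^\infty\psi(p)\,dp=2ed/m$. $\square$

## 5 Final Remarks

For $d\ge3$, homogeneous spans chosen from the class alone have worst-case expected size $d\ln\frac md+d+O(1)$ on $m\ge d$ examples, even when they are randomized optimally. An error bound proportional to this size divided by $m$ thus has the order of the bound of Blumer et al. [5], although the closure algorithm itself does better [7, 11].

For $d=1$, spans of size at most one exist and are trivially homogeneous. Our construction does not cover $d=2$, and we do not know whether the random order is asymptotically optimal there. We also do not know whether the remaining gap of less than one example can be closed. Finally, our domains are very large compared with $m$, and it would be interesting to know whether polynomial size suffices for the same bound.
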